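# One Agent Suffices: Exact Rate Loss in the CEO Problem for Generic Sources on an Interval at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quadratic AWGN CEO problem, $M$ agents observe a source in independent Gaussian noises and describe it separately to a decoder. The minimum sum rate is known for a Gaussian source, where every additional agent lowers it. We treat sources whose density on a compact interval is bounded above and away from zero. For an open dense set of pairs (density, distortion), and all noise levels below a threshold that depends on the pair but not on $M$, we determine the sum rate and the rate loss exactly: the sum rate equals the rate needed by one agent alone. We also characterize the pairs at which this holds stably under perturbation. The main condition is that the optimal reproduction law, reweighted by a Gaussian factor, is not a convolution of two nondegenerate measures. Finally, for every pair in the class, we find the leading small-noise term of the rate loss.

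## I. Introduction and Motivation

The CEO problem of Berger, Zhang and Viswanathan [1] asks how many bits separate agents must send about their noisy observations so that a decoder can estimate the underlying source. For a Gaussian source in Gaussian noise under squared error, it was posed in [2] and solved in [3], [4]. With equal noise variances, the optimal code spreads the rate evenly over all agents.

Eswaran and Gastpar [5] kept the Gaussian noise and allowed a general source. Atalik, Köse and Gastpar [6] sharpened the resulting bounds on the *rate loss*, the excess of the sum rate over the rate needed by cooperating agents. These bounds, surveyed in [7], are built from variance and entropy power and meet for Gaussian sources. Other work on non-Gaussian models concerns the decay of the distortion at large rates [8], [9]. Exact solutions are known for an erasure model [10] and for logarithmic loss [11]. To our knowledge, none was known for a non-Gaussian source in the quadratic AWGN problem.

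We give such a solution for generic sources on an interval at small noise. It is unlike the Gaussian one: no number of agents can improve on a single agent by any amount. A noise threshold for the best number of sensors was observed by Murayama and Davis [12] for a particular binary aggregation strategy. Our converse covers all block codes.

### A. Contribution and Outline

All results concern densities on a compact interval that are bounded above and away from zero.

- In Section II, we attach a finite measure, the *carrier*, to the optimal single-agent test channel. At any noise level, if the carrier factors as a convolution, a second agent strictly lowers the sum rate (Theorem 3).
- In Sections III-A and III-B, we prove that one agent is exactly optimal at sufficiently small noise, under three conditions on the noiseless rate-distortion problem (Theorem 4).
- In Section III-C, we show that these conditions are necessary for the conclusion to be stable, and that they hold on an open dense set.
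- In Section III-D, we find the rate loss to first order in the noise variance without these conditions.
- Section III-E contains comparisons and examples, including the uniform source. Section IV concludes.

### B. Notation

Logarithms are natural. After an affine change of scale, the interval is $[-1,1]$. Let $\mathcal P$ be the set of probability densities on $[-1,1]$ with $0<\inf p\le\sup p<\infty$, with the supremum norm. An *instance* is a pair $(p,D)$ with $X\sim p\in\mathcal P$ and $0<D<\sigma_X^2=\operatorname{Var}X$.

Agent $i$ observes $Y_i=X+W_i$, where the $W_i\sim\mathcal N(0,\sigma^2)$ are independent of each other and of $X$. The model is i.i.d. over time. As in [5], [6], $R_M^{\rm CEO}(D;\sigma^2)$ is the least sum rate at which block codes attain mean-squared error $D$. The remote rate-distortion function is $R^{\rm R}=R_1^{\rm CEO}$, so $R_M^{\rm CEO}\le R^{\rm R}$. The rate loss is
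$$L(D)=R_M^{\rm CEO}(D;\sigma^2)-R^{\rm R}(D;\sigma^2/M).$$

We write $E_x$ for expectation given $X=x$. Constants $C$, and those in $O(\cdot)$, depend only on $\inf p$, $\sup p$ and an upper bound on the slope $\lambda$ defined below. They never depend on $M$ or on the code.

For a bounded function $F$ of independent variables $U_1,\dots,U_M$, put $F_i=E[F|U_i]-EF$ and
$$\rho(F)=E\Big(F-EF-\sum_iF_i\Big)^2,\qquad \eta(F)=\sum_iEF_i^2-\max_iEF_i^2 .$$
Thus $\rho$ is the nonadditive part of the variance, and $\eta$ is the additive part not due to the most influential variable.

### C. The Conditional Mean at Small Noise

Let $Y=X+W$ be one observation, with posterior density $f(x|y)$ and posterior mean $g(y)$. Put $V=g(Y)$ and $V_i=g(Y_i)$. The Stein kernel of the posterior is
$$\tau(x,y)=\frac1{f(x|y)}\int_x^1(t-g(y))f(t|y)\,dt .$$
For bounded $h$ with bounded $\partial_xh$, integration by parts gives
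$$E[(X-V)h(X,Y)]=E[\tau(X,Y)\,\partial_xh(X,Y)].\tag{1}$$
Let $\bar\tau(x)=E_x\tau(x,Y)$ and $s^2(x)=\operatorname{Var}(V|X=x)$.

**Lemma 1.** *The function $g$ is strictly increasing with range $(-1,1)$. For $\sigma\le1$,*
$$0\le\tau\le C\sigma^2,\qquad |V-X|\le C(|W|+\sigma),\qquad s^2(x)\ge\sigma^2/C .$$
*Along any sequence $p_n\to p$ in $\mathcal P$ with $\sigma_n\to0$, each of $\bar\tau(x)$, $s^2(x)$ and $E_x(V-x)^2$, divided by $\sigma_n^2$, tends to $1$ for almost every $x$.*

The proof is in Appendix A.

## II. Optimal Test Channels and the Gaussian Benchmark

### A. The Slope and the Carrier

Let $T$ have support $[-1,1]$ and quadratic rate-distortion function $R_T$. For $\lambda>0$ and a probability law $Q$ on $[-1,1]$, define
$$\nu(dz)=e^{-\lambda z^2}Q(dz),\qquad \psi(t)=\log\int e^{2\lambda zt}\nu(dz),$$
$$k_z(t)=e^{2\lambda zt-\lambda z^2-\psi(t)},\qquad c(z)=Ek_z(T),\qquad \pi(z)=-\log c(z).$$
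We call $\nu$ the *carrier*.

We use the following classical facts [13], [14]. The minimum defining $R_T(D)$ is attained, and
$$\min_{\hat X}\big\{I(T;\hat X)+\lambda E(T-\hat X)^2\big\}=\lambda ET^2-\max_QE\psi(T).\tag{2}$$
A law $Q$ attains the maximum if and only if $c\le1$ on $[-1,1]$. The minimizing test channels are exactly $k_z(t)Q(dz)$ for such $Q$.

The maximizer is unique. Indeed, strict concavity of the logarithm determines $\psi$ on $[-1,1]$, and hence the Laplace transform of $\nu$. Let $E^z$ and $\operatorname{Var}^z$ refer to the law of $T$ reweighted by $k_z/c(z)$. Then
$$\pi'(z)=2\lambda(z-E^zT),\qquad \pi''(z)=2\lambda(1-2\lambda\operatorname{Var}^zT).\tag{3}$$
So for the maximizer, $\pi\ge0$ on $\mathbb R$. By analyticity, the *contact set* $Z=\{c=1\}$ is a finite subset of $(-1,1)$. Since $\int c\,dQ=1$, the support $A$ of $Q$ lies in $Z$ (cf. Rose [15]). As $\pi'=0$ and $\pi''\ge0$ on $Z$, the distortion is
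$$D=ET^2-\int z^2dQ=\int\operatorname{Var}^z(T)\,dQ\le\frac1{2\lambda}.\tag{4}$$
The inequality is strict if and only if $\pi''>0$ at some atom of $Q$.

**Lemma 2.** *For $0<D<\operatorname{Var}T$, exactly one $(\lambda,Q)$ has $c\le1$ and distortion $D$. We call it the solution for $(T,D)$. It satisfies $R_T'(D)=-\lambda$, $\lambda\ge1/2$ and $|A|\ge2$. It depends continuously on $D$ and the law of $T$, under weak convergence of laws. So do $\psi$ and $\pi$, locally uniformly with all derivatives.*

*Proof.* A test channel attaining $R_T(D)$ is a minimizer in (2) for every supporting slope $-\lambda$ at $D$. Its output has at least two atoms, since $D<\operatorname{Var}T$. For atoms $z\ne z'$, the function $\log(k_z/k_{z'})$ has slope $2\lambda(z-z')$, so the channel determines $\lambda$. If $\lambda<1/2$, then $\pi''>0$ by (3), and $Z$ would be a single point.

Solutions therefore have $\lambda\in[1/2,1/(2D)]$, so along a convergent sequence of problems they have limit points. The conditions $c\le1$ and (4) pass to the limit, and uniqueness gives continuity. ∎

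For the remote problem, $R^{\rm R}(D;\sigma^2)=R_V(D-D_0)$, where $D_0=E(X-V)^2$ [16]. For $D_0<D<\sigma_X^2$, the *solution at noise level $\sigma$* means the solution for $(V,D-D_0)$. By (2) and (4), it satisfies
$$R^{\rm R}(D;\sigma^2)+\lambda D=\lambda EX^2-E\psi(V),\qquad D=EX^2-\int z^2dQ.\tag{5}$$
Noise level $0$ means $V=X$.

### B. Why a Second Agent Helps

For a Gaussian source [3], [4],
$$R_M^{\rm CEO}(D;\sigma^2)=\frac12\log\frac{\sigma_X^2}{D}-\frac M2\log\Big(1-\frac{\sigma^2}M\Big(\frac1D-\frac1{\sigma_X^2}\Big)\Big),\tag{6}$$
which is strictly decreasing in $M$. The carrier is then Gaussian, so it is a convolution of any number of factors. The next theorem shows that factorization alone produces a gain.

Call a finite measure *decomposable* if it is the convolution of two positive measures, neither concentrated at a point.

**Theorem 3.** *Let $p\in\mathcal P$, $\sigma>0$ and $D_0<D<\sigma_X^2$. If the carrier at noise level $\sigma$ is decomposable, then $R_2^{\rm CEO}(D;\sigma^2)<R^{\rm R}(D;\sigma^2)$.*

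*Proof.* Write $\nu=\alpha_1*\alpha_2$. The factors have finite support. Put $\psi_i(t)=\log\sum_u\alpha_i(u)e^{2\lambda ut}$, so that $\psi=\psi_1+\psi_2$. Let $U_i$ be the output of the channel
$$q_i(u|y)=\alpha_i(u)\,e^{2\lambda ug(y)-\psi_i(g(y))}.$$
Let $P$ be the law of $(U_1,U_2)$ when both channels receive $Y_1$, and $P'$ its law when they receive $Y_1$ and $Y_2$. The marginals agree. In both experiments,
$$I(Y_1,Y_2;U_1,U_2)+\lambda E(X-U_1-U_2)^2=H(U_1,U_2)+2\lambda EU_1U_2+b,\tag{7}$$
with the same constant $b$.

In the first experiment, $U_1+U_2$ is the output of the optimal remote test channel. Given this sum, $(U_1,U_2)$ is independent of $Y_1$. Hence (7) equals $R^{\rm R}+\lambda D$. Also, since $c=1$ on $A$,
$$P(u_1,u_2)=\alpha_1(u_1)\alpha_2(u_2)e^{\lambda(u_1+u_2)^2}.$$
Thus $\log P$ is $2\lambda u_1u_2$ plus functions of one variable. It follows that in the second experiment (7) equals
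$$R^{\rm R}+\lambda D-D_{\rm KL}(P'\|P).$$

The functions $y\mapsto\sum_uu\,q_i(u|y)$ are strictly increasing. So $U_1,U_2$ are positively correlated given $X$ in the first experiment, and independent given $X$ in the second, with the same conditional means. The values of $EU_1U_2$ differ, and $P'\ne P$.

By the Berger–Tung theorem [17], two agents achieve the rate $I(Y_1,Y_2;U_1,U_2)$ and the distortion of the second experiment. This point lies strictly below the tangent to $R^{\rm R}$ at $D$. If the convex functions $R_2^{\rm CEO}\le R^{\rm R}$ agreed at $D$, a supporting line of the first would also support the second, and would be that tangent. This is a contradiction. ∎

## III. Main Results

Call an instance $(p,D)$ **rigid** if its *noiseless* solution satisfies:

- **(R1)** the carrier $\nu$ is not decomposable;
- **(R2)** $2\lambda D<1$;
- **(R3)** no translate $A+d$ with $d\ne0$ is contained in $Z$.

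Conditions (R2) and (R3) prevent a perturbation from creating a small convolution factor, either by splitting every atom or by adding a faint shifted copy of $\nu$. Both hold whenever $Z=A$ and $\pi''>0$ on $A$.

**Theorem 4.**

*(a) If $(p,D)$ is rigid, there is $\varepsilon>0$ such that for every instance within distance $\varepsilon$ of it, every $0<\sigma<\varepsilon$ and every $M\ge1$,*
$$R_M^{\rm CEO}(D;\sigma^2)=R^{\rm R}(D;\sigma^2),\qquad L(D)=R^{\rm R}(D;\sigma^2)-R^{\rm R}(D;\sigma^2/M).$$

*(b) If $(p,D)$ is not rigid, there are instances converging to it, and positive noise levels converging to $0$, at which $R_2^{\rm CEO}<R^{\rm R}$.*

*(c) The rigid instances form an open dense subset of all instances.*

In case (a), time sharing gives the whole rate region. It consists of all nonnegative $(R_1,\dots,R_M)$ with $\sum_iR_i\ge R^{\rm R}(D;\sigma^2)$.

### A. A Lower Bound on the Sum Rate

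In this subsection, $\lambda,\psi,k,c,\pi$ belong to the solution at noise level $\sigma$.

A *scheme* consists of independent channels $Y_i\to U_i$ with finite output alphabets, and an estimate $\hat X\in[-1,1]$ that is a function of $U=(U_1,\dots,U_M)$. Given $X$, the pairs $(Y_i,U_i)$ are independent. After deleting letters of probability zero, $P(u_i|x)$ is positive and smooth in $x$. Define
$$\Theta=2\lambda\hat X,\qquad I_i(x)=I(Y_i;U_i|X=x),\qquad I(x)=\sum_iI_i(x),$$
$$S_i=\partial_x\log P(U_i|x)\big|_{x=X}=\sigma^{-2}E[W_i|X,U_i],\qquad S=\sum_iS_i,$$
$$G_i=E[\tau(X,Y_i)|X,U_i]-\bar\tau(X),\qquad B=\sum_{i\ne j}S_iG_j .$$
Both $S_i$ and $G_i$ have mean zero given $X$. A tilde denotes subtraction of the conditional mean given $X$. Put
$$\Lambda_x(\theta)=\log E_x\exp\big(\theta\tilde V-\widetilde{\psi(V)}\big)\ge0,$$
$$\Delta(x)=I(x)+E_x\Big[\Lambda_x(\Theta)+\pi(\hat X)-\Theta\sum_i\tilde V_i-\Theta B\Big].\tag{8}$$

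**Lemma 5.** *We have $R_M^{\rm CEO}-R^{\rm R}\ge\inf E\Delta(X)$, the infimum being over schemes. Moreover,*
$$E\Delta(X)=E\big[I(X)+\Lambda_X(\Theta)+\pi(\hat X)-\bar\tau(X)\Theta S\big].\tag{9}$$

*Proof.* We begin with the single-letterization of Wagner and Anantharam [10]. Take a code of length $n$ with messages $U_i$, and clip its reproductions to $[-1,1]$. The messages are independent given $X^n$, so
$$n\sum_iR_i\ge I(X^n;U)+\sum_iH(U_i|X^n)\ge\sum_t\Big[I(X_t;\hat X_t)+\sum_iI(Y_{i,t};U_i|X^n)\Big].$$
Let $K_z(x)=E_xk_z(V)$. Since $K_z/c(z)$ is a probability density with respect to the law of $X$,
$$I(X_t;\hat X_t)\ge E[\log K_{\hat X_t}(X_t)+\pi(\hat X_t)].$$
Fixing $t$ and all source letters other than $X_t$ turns the code into a scheme. Hence the sum rate plus $\lambda$ times the distortion is at least an average, over schemes, of
$$E\big[I(X)+\log K_{\hat X}(X)+\lambda(X-\hat X)^2+\pi(\hat X)\big].$$

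With $\theta=2\lambda z$, the definitions give
$$\log K_z(x)+\lambda(x-z)^2=\lambda x^2-E_x\psi(V)+\Lambda_x(\theta)-\theta(x-E_xV).$$
Let $V_0=g(Y_0)$, where $Y_0$ is an additional observation that no agent sees. Subtracting (5) leaves
$$E\big[I(X)+\Lambda_X(\Theta)+\pi(\hat X)-\Theta(X-V_0)\big].$$

It remains to rewrite the last term in two ways. Apply (1) to $h=E[\Theta|X=x]$ and to $h=E[\Theta|X=x,Y_j=y]$. This gives
$$E[\Theta(X-V_0)]=E[\Theta\bar\tau S],\qquad E[\Theta(X-V_j)]=E[\Theta(\bar\tau+G_j)(S-S_j)].$$
Their difference is $E[\Theta\tilde V_j]=E[\Theta\bar\tau S_j]-E[\Theta G_j(S-S_j)]$. Summing over $j$,
$$E[\Theta(X-V_0)]=E[\Theta\bar\tau S]=E\Big[\Theta\sum_j\tilde V_j+\Theta B\Big].$$
Both claims follow. ∎

The form (8) can be bounded separately at each $x$, with an error that vanishes when only one agent is used. This is what makes an exact result possible.

**Lemma 6.** *Let $\sigma\le1/C$. If $\Delta(x)<0$, then*
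$$\Delta(x)\ge\frac{\sigma^2}{C}\,\rho+E_x\pi(\hat X)-C\sigma^3\eta,\tag{10}$$
*where $\rho=\rho(\Theta)$ and $\eta=\eta(\Theta)$ are computed given $X=x$.*

*Proof.* All expectations are given $X=x$. Number the agents so that $E\Theta_1^2$ is largest, and put $I'=\sum_{j\ge2}I_j$.

*Step 1: elementary estimates.* The derivatives $\psi'$ and $\psi''$ are bounded. By Lemma 1, $\tilde V$ and $\widetilde{\psi(V)}$ are bounded and $O(|W|+\sigma)$, and $\widetilde{\psi(V)}=\psi'(x)\tilde V+O(W^2+\sigma^2)$. Expanding the exponentials gives, for $|\theta|\le8\lambda$,
$$\Lambda_x(\theta)=\tfrac12s^2(\theta-\psi'(x))^2+O(\sigma^3),\tag{11}$$
$$\Lambda_x''(\theta)=s^2+O(\sigma^3),\qquad \log Ee^{\theta\tilde V}\le\tfrac12(s^2+C\sigma^3)\theta^2.\tag{12}$$
For (12), note that the second derivative of either logarithm is the variance of $\tilde V$ under a change of measure with density $1+O(|W|+\sigma)$.

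We use the Donsker–Varadhan inequality
$$I_i\ge Eh(U_i,Y_i)-\sum_uP(U_i=u)\log Ee^{h(u,Y_i)}.\tag{13}$$
It implies that $E(E[\xi|U_i])^2\le2vI_i$ for any centered function $\xi$ of $Y_i$ that is sub-Gaussian with variance proxy $v$. By Lemma 1,
$$ES_i^2\le2I_i/\sigma^2,\qquad E(E[\tilde V_i|U_i])^2\le C\sigma^2I_i,\qquad EG_i^2\le C\sigma^4I_i.\tag{14}$$

*Step 2: the cross term.* The terms $S_iG_j+S_jG_i$, $i<j$, are mutually orthogonal. They are also orthogonal to every function of a single $U_l$. Therefore
$$EB^2\le C\sigma^2\sum_{i\ne j}I_iI_j\le C\sigma^2II',\qquad |E\Theta B|\le C\sigma\sqrt{\rho II'}.$$
Next, $E\Theta\tilde V_i=E\Theta_i\tilde V_i$, so (14) and Cauchy–Schwarz give $\sum_iE\Theta\tilde V_i\le C\sigma\sqrt I$. Thus
$$0>\Delta(x)\ge I-C\sigma\sqrt I-C\sigma I,$$
which forces $I\le C\sigma^2$. Consequently,
$$|E\Theta B|\le C\sigma^2\sqrt{\rho I'}\le\sigma I'+C\sigma^3\rho.\tag{15}$$

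*Step 3: the leading agent.* Let $\bar\Theta=E[\Theta|U_1]$, so that $E(\Theta-\bar\Theta)^2=\eta+\rho$. Use (13) with $h=\bar\Theta\tilde V_1-\widetilde{\psi(V_1)}$, and then (12):
$$I_1-E\Theta\tilde V_1+E\Lambda_x(\Theta)\ge E\Lambda_x(\Theta)-E\Lambda_x(\bar\Theta)\ge\tfrac12(s^2-C\sigma^3)(\eta+\rho).\tag{16}$$

*Step 4: the other agents.* Use (13) with $h=\Theta_j\tilde V_j/(1-\sigma)$, apply (12), and sum over $j\ge2$:
$$(1-\sigma)I'-\sum_{j\ge2}E\Theta\tilde V_j\ge-\tfrac12(s^2+C\sigma^3)\eta.\tag{17}$$

Insert (15)–(17) into (8). The terms $\frac12s^2\eta$ cancel, and $s^2\ge\sigma^2/C$ gives (10). ∎

### B. Exact Rate Loss at Rigid Instances

To absorb the last term of (10), we show that a nearly additive estimate with a nearly indecomposable law depends essentially on one agent. For two-valued functions, this is the theorem of Friedgut, Kalai and Naor [18], extended to product spaces in [19], [20]. We need the following version, proved in Appendix B.

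**Lemma 7.** *Let $(p,D)$ be rigid, and let $\pi_n$ belong to a sequence of problems converging to $(X,D)$ as in Lemma 2. Let each $F_n\in[-1,1]$ be a function of finitely many independent finite-valued variables. Suppose that $F_n$ converges in law to an indecomposable $\mu$ with support $A$. Then there is $K<\infty$ such that, for all large $n$,*
$$\eta(F_n)\le K\big(\rho(F_n)+E\pi_n(F_n)\big).$$

*Proof of Theorem 4(a).* Suppose the claim fails. By Lemma 5, there are instances $(p_n,D_n)\to(p,D)$, noise levels $\sigma_n\to0$, and schemes with $E\Delta_n(X)<0$. The number of agents may depend on $n$. By Lemmas 1 and 2, the solutions $(\lambda_n,Q_n)$ at noise level $\sigma_n$ converge to the noiseless solution $(\lambda,Q)$.

*Step 1: the score is asymptotically determined.* Use (9), (11), $\pi_n\ge0$, $E_xS=0$ and $E_xS^2\le2I(x)/\sigma_n^2$. With $\Xi=\Theta-\psi_n'(X)$, we obtain
$$0>E\Big[\frac12S^2+\frac{s^2(X)}{2\sigma_n^2}\,\Xi^2-\frac{\bar\tau(X)}{\sigma_n^2}\,\Xi S\Big]-C\sigma_n .$$
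Since $\Xi$ and $\bar\tau/\sigma_n^2$ are bounded, $ES^2$ is bounded. By Lemma 1, $s^2/\sigma_n^2$ and $\bar\tau/\sigma_n^2$ tend to $1$ in $L^2$. Hence
$$E(S-\Xi)^2\to0.\tag{18}$$

*Step 2: the conditional law of $\hat X$ is determined.* Define uniformly bounded measures on $[-1,1]$ by
$$\gamma_{n,x}=\sum_uP(u|x)\,e^{\psi_n(x)-x\Theta(u)}\,\delta_{\hat X(u)}.$$
The logarithmic derivative in $x$ of each weight is $S-\Xi$. Since the $p_n$ are uniformly bounded below, (18) gives
$$\sup_{x,x'}\|\gamma_{n,x}-\gamma_{n,x'}\|_{\rm TV}\le C\int_{-1}^1E_x|S-\Xi|\,dx\to0.\tag{19}$$

Choose $x_n$ with $\Delta_n(x_n)<0$. Pass to a subsequence along which $x_n\to x_*$ and $\gamma_{n,x_n}\to\gamma$ weakly. For each $x$, we have $\int e^{2\lambda_nzx}\gamma_{n,x}(dz)=e^{\psi_n(x)}$. By (19),
$$\int e^{2\lambda zx}\gamma(dz)=e^{\psi(x)}\qquad\text{for all }x\in[-1,1],$$
and therefore $\gamma=\nu$. So the law of $\hat X$ given $X=x_n$ converges to
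$$\mu(dz)=e^{2\lambda zx_*-\psi(x_*)}\nu(dz).$$
Exponential tilting commutes with convolution, so $\mu$ is indecomposable by (R1).

*Step 3: contradiction.* Apply Lemma 7 to $\hat X$ given $X=x_n$. Since $\Theta=2\lambda_n\hat X$, it gives $\eta\le K'(\rho+E_{x_n}\pi_n(\hat X))$ in the notation of Lemma 6, with $K'$ independent of $n$. Then (10) yields
$$\Delta_n(x_n)\ge\Big(\frac{\sigma_n^2}C-CK'\sigma_n^3\Big)\rho+(1-CK'\sigma_n^3)\,E_{x_n}\pi_n(\hat X)\ge0$$
for large $n$. This contradicts the choice of $x_n$. ∎

### C. Necessity and Genericity

The remaining parts of Theorem 4 rest on a perturbation lemma, proved in Appendix C.

**Lemma 8.** *Let $(\lambda,Q)$ be the noiseless solution of $(p,D)$. Let $Q_n\to Q$ have exactly $m$ atoms $a_{n,j}\to a_j$, where the limits need not be distinct. Suppose that $(1-c)/\omega^2$ is entire, where $\omega(z)=\prod_j(z-a_j)$. Let $0\le\sigma_n\to0$.*

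*Then each neighborhood of $(p,D)$ contains, for all large $n$, an instance whose solution at noise level $\sigma_n$ is $(\lambda,Q_n)$. Its contact set is the support of $Q_n$, and its $\pi''$ is positive there.*

*Proof of Theorem 4(b).* The entire function $1-c$ is nonnegative on $\mathbb R$, so its real zeros have even order. Define $Q_n\propto e^{\lambda z^2}\nu_n$ as follows.

- If (R1) fails, take $\nu_n=\nu$.
- If (R2) fails, take $\nu_n=\nu*(\delta_{-1/n}+\delta_{1/n})$. Here $\pi''=0$ on $A$, so $1-c$ vanishes to order at least four at each atom.
- If $A+d\subset Z$ with $d\ne0$, take $\nu_n=\nu*(\delta_0+\frac1n\delta_d)$.

In each case Lemma 8 applies, with $\sigma_n=1/n$, and $\nu_n$ is decomposable. Theorem 3 finishes the proof. ∎

*Proof of Theorem 4(c).* By (a) and (b), every instance close enough to a rigid one is rigid. For density, move the atoms of $Q$ slightly so that all positive differences between them are distinct, and apply Lemma 8 with $\sigma_n=0$. The resulting instance satisfies (R2) and (R3).

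It also satisfies (R1). If the carrier had factors with atoms $a<a'$ and $b<b'$, the difference $a'-a$ would occur both between $a+b,\ a'+b$ and between $a+b',\ a'+b'$. ∎

### D. Asymptotic Analysis of the Rate Loss

For the noiseless solution, let $J_D=E\psi''(X)$. This is the average Fisher information of the optimal test channel.

**Theorem 9.** *For every instance $(p,D)$, as $\sigma\to0$ and uniformly in $M$,*
$$0\le R^{\rm R}(D;\sigma^2)-R_M^{\rm CEO}(D;\sigma^2)=O(\sigma^3),\qquad L(D)=\frac{M-1}{2M}J_D\,\sigma^2+o(\sigma^2).$$
*Moreover, $0<J_D<1/D-1/\sigma_X^2$.*

*Proof.* Lemma 6 gives $\Delta(x)\ge-C\sigma^3$ everywhere, so Lemma 5 proves the first claim. For the second, it suffices to show that
$$R^{\rm R}(D;\sigma^2)=R_X(D)+\tfrac12J_D\sigma^2+o(\sigma^2).\tag{20}$$

Put $\Phi_T(\beta,P)=\beta(EX^2-D)-E\psi_{\beta,P}(T)$, where $\psi_{\beta,P}$ is $\psi$ with slope $\beta$ and law $P$. By (2),
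$$R_X(D)=\max_\beta\min_P\Phi_X,\qquad R^{\rm R}=\max_\beta\min_P\Phi_V .$$
Expand $\psi_{\beta,P}(X)$ around $V$. The linear term has mean zero, so Lemma 1 gives
$$\Phi_V-\Phi_X=\tfrac12\sigma^2E\psi_{\beta,P}''(X)+o(\sigma^2),$$
uniformly in $P$ and bounded $\beta$.

For the lower bound in (20), take $\beta=\lambda$ and let $P$ minimize $\Phi_V(\beta,\cdot)$. For the upper bound, let $\beta$ be the slope at noise level $\sigma$ and let $P$ minimize $\Phi_X(\beta,\cdot)$. In both cases $\beta\to\lambda$, and every limit point of $P$ minimizes $\Phi_X(\lambda,\cdot)$. Hence $P\to Q$, which proves (20).

Finally, $J_D=4\lambda^2E\operatorname{Var}(\hat X|X)>0$ for the optimal test channel. Since $E[X|\hat X]=\hat X$, the best affine estimate of $\hat X$ from $X$ has error $D(1-D/\sigma_X^2)$. The conditional mean $\psi'(X)/(2\lambda)$ does strictly better, because $\psi'$ is analytic, bounded and nonconstant on $\mathbb R$, hence not affine. Now use $2\lambda\le1/D$. ∎

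### E. Comparison and Examples

Fix $M$ and $D<N(X)$, where $N(X)$ is the entropy power. As $\sigma\to0$, the upper and lower bounds on $L(D)$ in [6] and [5] tend to $\pm\frac12\log(\sigma_X^2/N(X))$. Theorem 9 identifies the true order $\sigma^2$ and its coefficient. By (6), the Gaussian source has the same expansion with $1/D-1/\sigma_X^2$ in place of $J_D$. So at each instance, for small enough noise and $M\ge2$, the rate loss is strictly below the Gaussian one.

Rigidity can be verified for familiar sources.

**Proposition 10.** *Let $p\in\mathcal P$ be even and nonincreasing on $[0,1]$, and let $1/5\le D<\sigma_X^2$. For example, take the uniform source and $1/5\le D<1/3$. Then $(p,D)$ is rigid. For all sufficiently small $\sigma$ and all $M$,*
$$R_M^{\rm CEO}(D;\sigma^2)=E\big[\theta V\tanh(\theta V)-\log\cosh(\theta V)\big],$$
*where $\theta>0$ solves $\big(E[V\tanh(\theta V)]\big)^2=\sigma_X^2-D$.*

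*Proof.* By uniqueness, $Q$ is symmetric. So $h=pe^{-\psi}$ is even and nonincreasing on $[0,1]$, and is a mixture of indicators of intervals $[-t,t]$ with $t\le1$. Its moments therefore satisfy $m_{2j+2}\le\frac{2j+1}{2j+3}m_{2j}$. Expanding $c$ gives
$$e^{\lambda z^2}c'(z)=\sum_{j\ge0}\frac{(2\lambda z)^{2j+1}}{(2j+1)!}\big[2\lambda m_{2j+2}-(2j+1)m_{2j}\big].$$
By (4), $2\lambda\le5$. The bracket is thus nonpositive for $j=1$ and negative for $j\ge2$. Hence $e^{\lambda z^2}c'(z)/z$ has negative derivative for $z>0$.

Since $Q$ has a positive atom $a$, it follows that $Z=A=\{\pm a\}$ and $\pi''(\pm a)>0$. A two-point measure is indecomposable, so the instance is rigid.

By Lemma 2, the solution at small noise also has exactly two atoms $\pm a_\sigma$. Its test channel outputs $\pm a_\sigma$ with probabilities $e^{\pm\theta V}/(2\cosh\theta V)$ for some $\theta>0$, and $a_\sigma=E[V\tanh(\theta V)]$. The displayed rate is the mutual information of this channel. Now apply (5) and Theorem 4(a). ∎

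The alternative can persist for a fixed source at all small noise levels.

**Proposition 11.** *There is an instance with $R_2^{\rm CEO}(D;\sigma^2)<R^{\rm R}(D;\sigma^2)$ for all sufficiently small $\sigma>0$.*

*Proof.* Let $T_0$ be uniform on $\{-1,0,1\}$. Take symmetric $T_n\to T_0$ with support $[-1,1]$, and $D_n\to D$. Let $(\lambda,Q)$ be any limit point of their solutions. For $T_0$, it has $c\le1$, and its test channel has distortion $D$. As $D\to0$, this forces $Q$ to approach the law of $T_0$. It also forces $\lambda\to\infty$, since $k_z(t)$ is bounded below when $\lambda$ is bounded.

The function $e^{\lambda z^2}c'(z)$ is a sum of three exponentials with affine coefficients, so it has at most five real zeros, counted with multiplicity. Thus, for a small fixed $D$, $c$ has exactly three maxima, all nondegenerate, and $A=\{0,\pm a\}$. Moreover,
$$w=\nu(0)/\nu(a)=e^{\lambda a^2}Q(0)/Q(a)>2.$$
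By convergence of $c$ with two derivatives, the solution for every symmetric $(T,D')$ near $(T_0,D)$ also has three symmetric atoms and $w>2$. Writing $w=r+1/r$, its carrier is proportional to
$$(\delta_{-a/2}+r\delta_{a/2})*(r\delta_{-a/2}+\delta_{a/2}).$$
Choose an even $p\in\mathcal P$ close enough in law to $T_0$. For small $\sigma$, $(V,D-D_0)$ lies in this neighborhood, and Theorem 3 applies. ∎

## IV. Conclusion and Outlook

For generic instances with density bounded above and below on an interval, and sufficiently small noise, the quadratic AWGN CEO problem has an exact solution, and one agent attains it. The benefit of the other $M-1$ observations is then available only through cooperation. The gain from additional agents in the Gaussian case reflects the divisibility of its carrier, a property that generic sources in our class lack.

Some restriction on the noise is unavoidable, because at large noise one agent cannot reach the distortion $D$ at all. Our threshold comes from compactness and is not explicit. Its true value, the exact sum rate at non-rigid instances, and the case of unbounded sources such as the Laplacian remain open.

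## Appendix

### A. Proof of Lemma 1

By [21], $g'(y)=\operatorname{Var}(X|Y=y)/\sigma^2>0$. The posterior concentrates at $\pm1$ as $y\to\pm\infty$, which gives the range of $g$. Next,
$$\tau(x,y)f(x|y)=\iint_{r<x<t}(t-r)f(r|y)f(t|y)\,dr\,dt\ge0 .$$
For the uniform prior, the posterior $f_0$ satisfies $(t-y)f_0(t)=-\sigma^2f_0'(t)$. With $F_0$ its distribution function, the double integral equals
$$\sigma^2\big[F_0(x)(f_0(x)-f_0(1))+(1-F_0(x))(f_0(x)-f_0(-1))\big]\le\sigma^2f_0(x).$$
For general $p$, we have $1/C\le f/f_0\le C$, so $\tau\le C\sigma^2$. Since $\operatorname{Var}(X|Y)=E[\tau|Y]$, also $g'\le C$.

Let $\varphi_\sigma$ be the noise density. For $|y|\le1$, the density of $Y$ is at least $\frac13\inf p$, so $f(x|y)\le C\varphi_\sigma(x-y)$. This gives $|g(y)-y|\le C\sigma$. It also gives $g'(y)\ge1/C$, because a density bounded by $b$ has variance at least $1/(12b^2)$. Hence
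$$|V-X|\le|g(X+W)-g(X)|+|g(X)-X|\le C(|W|+\sigma).$$
Since $P(|Y|\le1\mid X=x)\ge1/3$, we also have
$$s(x)\ge E_x[VW]/\sigma=\sigma E_xg'(Y)\ge\sigma/C .$$

Finally, let $x$ be an interior Lebesgue point of $p$, and fix $w$. Given $Y=x+\sigma_nw$, the density of $(X-x)/\sigma_n$ is proportional to $p_n(x+\sigma_nu)\varphi_1(u-w)$. It converges to $\varphi_1(u-w)$ in measure and at $u=0$, with a Gaussian majorant. Thus $(g(x+\sigma_nw)-x)/\sigma_n\to w$ and $\tau(x,x+\sigma_nw)/\sigma_n^2\to1$. Dominated convergence in $w$ gives the three limits. ∎

### B. Proof of Lemma 7

Suppose the claim fails. Along a subsequence, $\eta_n=\eta(F_n)>0$ and
$$\big(\rho(F_n)+E\pi_n(F_n)\big)/\eta_n\to0.\tag{21}$$
In particular $\rho(F_n)\to0$, so the additive part $\Sigma_n=EF_n+\sum_i(F_n)_i$ converges in law to $\mu$. Order the summands by decreasing variance.

*Step 1: $\eta_n\to0$.* The odd-numbered and the even-numbered summands form two independent centered sums, each of variance at least $\eta_n/2$. Their fourth moments are bounded, because the summands are bounded and their total variance is at most $1$. If $\eta_n$ did not tend to $0$, subsequential limits of these sums would decompose $\mu$.

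Write $\Sigma_n=\xi+\zeta$, where $\xi=E[F_n|U_1]$. Then $\xi$ and $\zeta$ are independent, $E\zeta=0$, $E\zeta^2=\eta_n$, and $\xi$ converges in law to $\mu$.

*Step 2: shifts are penalized.* We claim that there are $r,\kappa>0$ such that, for large $n$ and every $t\in\mathbb R$, some $a(t)\in A$ satisfies
$$\pi_n(y+t)+\pi_n(y+t')\ge\kappa(t-t')^2\quad\text{whenever }|y-a(t)|\le r,\ |t'|\le r.\tag{22}$$
By (R2), there are an atom $a_0$ and $r_0\in(0,1)$ such that $\pi_n''$ is bounded below by a positive constant on $[a_0-2r_0,a_0+2r_0]$. Take $r\le r_0$ and consider three cases.

- For $|t|\le r_0$, choose $a(t)=a_0$. Strong convexity and $\pi_n\ge0$ at the midpoint give (22).
- For $r_0\le|t|\le6$, (R3) and compactness bound $\max_{a\in A}\pi(a+t)$ away from zero. Locally uniform convergence gives (22) for small $r$.
- For $|t|\ge6$, any atom works, since (3) gives $\pi_n(z)\ge\lambda_n(|z|-1)^2$ for $|z|\ge1$.

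*Step 3: conclusion.* There is $q>0$ such that $P(|\xi-a|\le r)\ge q$ for all $a\in A$ and large $n$. Let $\zeta'$ be an independent copy of $\zeta$. Conditioning on $(\zeta,\zeta')$ and using (22),
$$2E\pi_n(\Sigma_n)\ge\kappa q\,E\big[(\zeta-\zeta')^2;|\zeta'|\le r\big]\ge\kappa q\,\eta_nP(|\zeta'|\le r)\ge\tfrac12\kappa q\,\eta_n .$$
On the other hand, $\pi_n\ge0$ and $\pi_n''\le2\lambda_n$ give
$$\pi_n(z+h)\le\pi_n(z+h)+\pi_n(z-h)\le2\pi_n(z)+2\lambda_nh^2 .$$
Hence $E\pi_n(\Sigma_n)\le2E\pi_n(F_n)+2\lambda_n\rho(F_n)$. The two bounds contradict (21). ∎

### C. Proof of Lemma 8

For bounded $h$, put $c_h(z)=\int_{-1}^1h(x)k_z(x)\,dx$. The function $x\mapsto\partial_z^rk_z(x)$ is $e^{2\lambda zx-\psi(x)}$ times a polynomial of degree exactly $r$. These functions are linearly independent for distinct $(z,r)$. So, by choice of $h$, we can prescribe finitely many derivatives of $c_h$ at finitely many points.

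*Step 1: removing extra zeros.* Write $1-c=\omega^2u$, with $u\ge0$ on $\mathbb R$. The real zeros of $u$ and $\omega$ lie in $Z$. Choose $h$ so that $c_h$ and $-\omega^2$ have the same derivatives of orders $0,\dots,2m$ on $Z$. Then $c_h=-\omega^2w$, where $w$ is entire and equals $1$ on $Z$. Also $\int h=\int c_h\,dQ=0$, since $\omega$ vanishes on $A$.

For small $\delta>0$, the function $p+\delta h$ lies in $\mathcal P$. Passing to it replaces $u$ by $u+\delta w$, which is positive on $[-1,1]$. This density has solution $(\lambda,Q)$ at distortion $D+\delta\int x^2h$. Since $\delta$ can be arbitrarily small, we may assume that $u>0$ on $[-1,1]$.

*Step 2: matching the new atoms.* For $1\le i\le2m$, let $\ell_{n,i}$ be the divided difference on the first $i$ entries of the list
$$a_{n,1},a_{n,1},\dots,a_{n,m},a_{n,m}.$$
Let $\ell_i$ be its counterpart for the limiting list. The $\ell_i$ are linearly independent combinations of point derivatives, and $\ell_i(c-1)=0$. Choose bounded $h_j$ with $\ell_i(c_{h_j})=\mathbf 1\{i=j\}$.

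For $t$ in a small closed ball around $0$ in $\mathbb R^{2m}$, put $p_t=p+\sum_jt_jh_j$. Let $V_{n,t}$ be the conditional mean at noise level $\sigma_n$ for the density $p_t/\int p_t$. With $k^{(n)}$ built from $(\lambda,Q_n)$, set
$$c_{n,t}(z)=\Big(\int p_t\Big)\,Ek_z^{(n)}(V_{n,t}).$$
By Lemma 1, $c_{n,t}\to c+\sum_jt_jc_{h_j}$ with all $z$-derivatives, uniformly in $t$ and $z\in[-1,1]$. The continuous maps
$$\Psi_n(t)=\big(\ell_{n,i}(c_{n,t}-1)\big)_{i\le2m}$$
therefore converge uniformly to the identity. Brouwer's theorem, applied to $t-\Psi_n(t)$, gives zeros $t_n\to0$ of $\Psi_n$.

*Step 3: verification.* We now have
$$1-c_{n,t_n}(z)=u_n(z)\prod_j(z-a_{n,j})^2 .$$
Here $u_n(z)$ is the divided difference of $1-c_{n,t_n}$ on the full list together with $z$. Thus $u_n\to u$ uniformly on $[-1,1]$, and $u_n>0$ there for large $n$. So $c_{n,t_n}\le1$ on $[-1,1]$, with equality exactly at the atoms of $Q_n$ and with negative second derivative at each.

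Integrating $c_{n,t_n}$ against $Q_n$ shows that $\int p_{t_n}=1$. Hence $(\lambda,Q_n)$ is the solution at noise level $\sigma_n$ for $p_{t_n}$. By (5), its distortion is $\int x^2p_{t_n}-\int z^2dQ_n$, which tends to $D$. ∎
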